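\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\renewcommand{\Re}{\operatorname{Re}}
\allowdisplaybreaks[1]

\begin{document}

\title{On the recovery of a L\'evy process from its exits\\ from a grid of fixed mesh}
\author{Claude}
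\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a L\'evy process whose exact value is recorded at exit times from a grid of fixed mesh. The joint law of exit time and exit position for one bounded interval is shown to determine every L\'evy process. This extends to unknown stopping times with an exponential moment, under a sharp tail condition. If the process has a Gaussian part, the inverse exit problem is locally Lipschitz stable. In this case the whole characteristic triplet, encoded in a finite signed measure, can be estimated from $n$ exits at rate $\sqrt n$, and a Donsker theorem holds without any assumption on the jumps.
\end{abstract}

\section{Introduction}

What a discrete record reveals about a process with jumps depends on how the observation times arise. The basic test case is a real L\'evy process $X$ with $\E[e^{iuX_t}]=e^{-t\psi(u)}$ and
\begin{equation}\label{LK}
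\psi(u)=\frac{\sigma^2}{2}u^2-i\alpha u+\int\big(1-e^{iux}+iux1_{\{|x|\le 1\}}\big)\,\Pi(dx),
\end{equation}
where one would like to recover the drift $\alpha$, the variance $\sigma^2$ and the L\'evy measure $\Pi$.

Most of the theory deals with equidistant data $X_{j\Delta}$, $j\le n$. For fixed $\Delta$, a Gaussian part makes the problem severely ill-posed, and minimax rates are logarithmic; see \citet{NR09} and \citet{Gug12}. Accordingly, the Donsker theorem of \citet{NR12} requires $\sigma=0$, and those of \citet{NRST16} require $\Delta\to0$. Even for $\Delta=1/n$, the rate $\sqrt n$ cannot be attained uniformly for $\sigma^2$ once jumps of infinite variation are allowed \citep{JR14}.

Prices, however, are often recorded when they move by a tick. Limit theorems for realized variance under such endogenous sampling are due to \citet{Fuk10}, \citet{FR12} and \citet{LMRZZ14} in the continuous case. \citet{RT11} treat time-changed L\'evy processes, and \citet{VZ17} add finite activity jumps to a Gaussian process observed at exit times from a regular grid. In all of this work the sampling becomes infinitely fine, so that exit problems reduce to those of a Brownian motion or a stable process. Vetter and Zwingmann name the lack of formulas for exit laws of jump processes as the obstacle to going further. For a fixed tick size no such reduction is available, and it is not even clear that the model is identified.

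This leads to an inverse problem: does the joint law of the time and position at which $X$ leaves one bounded interval determine the triplet, and does it do so in a stable way? We are not aware of an earlier answer. The direct problem is related to a Riemann--Hilbert factorization in \citet{Fou10}. The closest uniqueness theorem is that of \citet{Kwa20}, who proved the conjecture of \citet{CD20} that the upward space-time Wiener--Hopf factor determines the process. That factor describes the passage over all positive levels. \citet{Vid18} uses the law of the entire path up to a stopping time, and \citet{BC04} recover coefficients of continuous diffusions from exit times.

We prove three results. First, uniqueness holds for every L\'evy process. The stopping rule need not even be known, and among stopping times with an exponential moment we find the exact tail condition under which this remains true. Second, if $\sigma>0$, the inverse exit problem for an interval is locally Lipschitz stable. Third, again for $\sigma>0$, the finite signed measure with Fourier transform $\psi(u)/(1+u^2)$ can be estimated from $n$ exits at rate $\sqrt n$, uniformly over intervals and with a Gaussian limit. This measure determines the triplet, and its atom at zero is $\sigma^2/2$. The limit theorem needs no moment, smoothness or activity condition on $\Pi$, but it does need exit positions which are observed without error. No explicit formula for the exit law is used.

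The paper proceeds as follows. Section \ref{stand} introduces the parameter and explains what goes wrong when observation times are chosen in advance. Section \ref{endog} states the theorems and discusses their scope. The proofs are collected in Section \ref{app}.

\section{The benchmark: Observation times chosen in advance}\label{stand}

We identify integrable functions with measures and write $\wh\xi(u)=\int e^{iux}\xi(dx)$. Two norms on finite signed measures will be used: the total variation norm $\|\xi\|$, and
\[
\|\xi\|_\I=\sup_{I\in\I}|\xi(I)|,
\]
where $\I$ is the class of all intervals, single points included. They satisfy
\begin{equation}\label{norms}
\|\xi\|_\I\le\|\xi\|,\qquad \|\xi*\xi'\|_\I\le\|\xi\|_\I\|\xi'\|,\qquad
\Big|\int f\,d\xi\Big|\le\big(\sup|f|+\operatorname{TV}(f)\big)\|\xi\|_\I ,
\end{equation}
where $\operatorname{TV}(f)$ is the total variation of the function $f$.

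Let $\lambda(x)=e^{-|x|}/2$, so that $\wh\lambda(u)=1/(1+u^2)$ and $\lambda-\lambda''=\delta_0$. Our parameter is
\begin{equation}\label{kappa}
\kappa=\frac{\sigma^2}{2}(\delta_0-\lambda)+\alpha\lambda'+\int k_x\,\Pi(dx),\qquad
k_x=\lambda-\lambda(\cdot-x)-x1_{\{|x|\le1\}}\lambda' .
\end{equation}
We have $\|k_x\|\le x^2$ for $|x|\le1$ by Taylor's formula, and $\|k_x\|\le2$ otherwise. For every L\'evy process, $\kappa$ therefore belongs to the convolution algebra $\W=\R\delta_0\oplus L^1(\R)$, and
\[
\wh\kappa(u)=\frac{\psi(u)}{1+u^2},\qquad \kappa(\{0\})=\frac{\sigma^2}{2}.
\]
The triplet is a linear function of $\kappa$, because for $f\in C_b^2(\R)$
\begin{equation}\label{gen}
\int(f''-f)\,d\kappa=\frac{\sigma^2}{2}f''(0)+\alpha f'(0)+\int\big(f(x)-f(0)-xf'(0)1_{\{|x|\le1\}}\big)\Pi(dx).
\end{equation}
We denote by $\LL$ the set of all measures \eqref{kappa} and by $\LL_+$ the subset with $\sigma>0$.

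An increment over a time span $\Delta$ has a characteristic function of modulus at most $e^{-\Delta\sigma^2u^2/2}$. From $n$ such increments one learns $\psi(u)$ only for $|u|$ up to order $\sqrt{\Delta^{-1}\log n}$, which explains the logarithmic rates. Shorter gaps help, but one difficulty survives under every design: very small jumps imitate a Brownian motion. The following statement adapts an observation of \citet{NR09}.

\begin{proposition}\label{prop}
Let $\kappa\in\LL_+$ and $0<v<\sigma^2$. Suppose that $X$ is observed at times $0<t_1<\dots<t_n$, each of which is a function of the earlier observations and of randomness independent of $X$. Then every estimator $S$ satisfies
\[
\sup_{\kappa'\in\LL_+:\ \|\kappa'-\kappa\|\le2v}\P_{\kappa'}\big(|S-\sigma'^2|\ge v/2\big)\ge\frac12 .
\]
\end{proposition}

Thus, under such designs there is no neighbourhood of $\kappa$ on which uniformly consistent estimation in $\|\cdot\|_\I$ is possible, whatever the frequency and the time horizon.

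\section{The endogenous case: Exits from a grid of fixed mesh}\label{endog}

Fix $a<0<b$ and let
\[
\tau=\inf\{t>0:X_t\notin[a,b]\}.
\]
Our data are $n$ independent copies $(\tau_j,\xi_j)$ of $(\tau,X_\tau)$. Such data arise if a new observation is made whenever the increment since the previous one leaves $[a,b]$.

They also arise in the scheme of \citet{VZ17} with a fixed mesh $c$. There, an observed value $y\in c\Z$ is followed by an observation at the exit from $[y-c,y+c]$, and any other value by an observation at the exit from the closed grid cell containing it. By the strong Markov property, the steps which start on the grid are independent copies of $(\tau,X_\tau)$ for $[a,b]=[-c,c]$. If $\sigma>0$, both the number of observations and the time needed to collect $n$ such steps are of order $n$; see the comment after Lemma \ref{creep}.

We begin with identification, for which the sampling rule may be much more general. Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing and concave. Consider a L\'evy process $X$ in $\R^d$ with respect to some filtration, and a stopping time $\rho$ of that filtration. We call $(X,\rho)$ \emph{$\omega$-admissible} if
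\[
\P(\rho>0)>0,\qquad \E[e^{\theta\rho}]<\infty\ \text{ for some }\theta>0,\qquad \E\int_0^\rho e^{\omega(|X_t|)}\,dt<\infty .
\]

\begin{theorem}\label{thm1}
The following statements are equivalent.
\begin{itemize}
\item[(a)] Whenever $(X,\rho)$ and $(X',\rho')$ are $\omega$-admissible and $(\rho,X_\rho)$ has the same law as $(\rho',X'_{\rho'})$, the processes $X$ and $X'$ have the same law.
\item[(b)] $\int_1^\infty\omega(x)x^{-2}\,dx=\infty$.
\end{itemize}
In particular, a nonzero L\'evy process in $\R^d$ is determined by the joint law of its exit time and exit position from one bounded Borel neighbourhood of the origin, even if this set is unknown.
\end{theorem}

We return to $d=1$ and the exit time $\tau$. The law of $(\tau,X_\tau)$ is encoded in the measures
\[
\mu_q(dx)=\E[e^{-q\tau};X_\tau\in dx],\qquad q\in\N=\{1,2,\dots\},
\]
which are zero for the zero process. Primes and superscripts on $\kappa$ carry over to all associated objects. Let $\Theta\subset\LL_+$ be nonempty and relatively compact in $(\W,\|\cdot\|)$, with $\sigma$ bounded away from zero on $\Theta$, and set
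\[
\Theta^\eta=\Big\{\kappa'\in\LL:\inf_{\kappa\in\Theta}\|\kappa'-\kappa\|\le\eta\Big\}.
\]

\begin{theorem}\label{thm2}
\begin{itemize}
\item[(a)] Let $\kappa\in\LL_+$ and $\kappa^k\in\LL$. Then $\|\kappa^k-\kappa\|\to0$ if and only if $\|\mu_q^k-\mu_q\|\to0$ for every $q\in\N$.
\item[(b)] There are $m\in\N$, $\eta>0$ and $K<\infty$, depending on $\Theta$, $a$ and $b$, such that $\Theta^\eta\subset\LL_+$ and, for all $\kappa',\kappa''\in\Theta^\eta$,
\[
\|\kappa'-\kappa''\|\le K\max_{q\le m}\|\mu_q'-\mu_q''\|,\qquad
\|\kappa'-\kappa''\|_\I\le K\max_{q\le m}\|\mu_q'-\mu_q''\|_\I .
\]
\end{itemize}
\end{theorem}

In particular, let $\sigma>0$ and let $Q$ be the law of $(\tau,X_\tau)$. Any L\'evy process whose exit law $Q'$ is close enough to $Q$ in total variation satisfies
\[
|\sigma'^2-\sigma^2|+\sup_{u\in\R}\frac{|\psi'(u)-\psi(u)|}{1+u^2}\le 3K\|Q'-Q\| .
\]

For the statistical results, let $\mu_{q,n}=n^{-1}\sum_{j\le n}e^{-q\tau_j}\delta_{\xi_j}$. With $\eta$ as in Theorem \ref{thm2}, let $\bar\kappa_n$ minimize
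\[
\kappa'\mapsto\sum_{q\ge1}2^{-q}\|\mu_{q,n}-\mu_q'\|_\I
\]
over $\Theta^\eta$, up to an error of $1/n$.

\begin{theorem}\label{thm3}
\begin{itemize}
\item[(a)] There is a constant $K$ such that for all $n$
\[
\frac1{K\sqrt n}\le\inf_{S_n}\sup_{\kappa\in\Theta^\eta}\E\|S_n-\kappa\|_\I\le\sup_{\kappa\in\Theta^\eta}\E\|\bar\kappa_n-\kappa\|_\I\le\frac K{\sqrt n},
\]
where the infimum is over all estimators.
\item[(b)] There are $\W$-valued estimators $\tilde\kappa_n$, which depend only on the data and on $a$ and $b$, with the following property. For every L\'evy process with $\sigma>0$ we have $\|\tilde\kappa_n-\kappa\|\to0$ in probability, and
\[
\sqrt n\,\big(\tilde\kappa_n(I)-\kappa(I)\big)_{I\in\I}\ \stackrel{\mathcal L}{\longrightarrow}\ \mathbb G\qquad\text{in }\ell^\infty(\I)
\]
for a tight centred Gaussian process $\mathbb G$.
\end{itemize}
\end{theorem}

\begin{remark}
\begin{itemize}
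\item[(i)] The gain comes from creeping. A process with a Gaussian part leaves $[a,b]$ exactly at an end point with positive probability. Its expected occupation density before $\tau$ therefore has a corner at each end point. As a result, the law of the overshoot contains a shifted copy of one half of $\kappa$ which has not been smoothed; see \eqref{key} below. The durations serve to separate this copy from the remaining terms.

\item[(ii)] Taking $I=\{0\}$ shows that $2\tilde\kappa_n(\{0\})$ estimates $\sigma^2$ at rate $\sqrt n$ with a normal limit. If $f\in C_b^2(\R)$ and $f(0)=f'(0)=0$, then \eqref{gen} gives
\[
\int f\,d\Pi=\int_{\R\setminus\{0\}}(f''-f)\,d\kappa .
\]
By \eqref{norms}, a Donsker theorem for $\int f\,d\Pi$ holds over all such $f$ with $\operatorname{TV}(f)+\operatorname{TV}(f'')\le1$. If $\Pi$ has an $r$-H\"older density near a point $x\neq0$, a smooth kernel of sufficient order with bandwidth $h$ estimates it with error $O_\P(n^{-1/2}h^{-3}+h^r)$. This gives the polynomial rate $n^{-r/(2r+6)}$, which we do not claim to be optimal.

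\item[(iii)] For $\beta\in(0,2)$ and $A\ge1$, one may take for $\Theta$ the class
\[
A^{-1}\le\sigma^2\le A,\qquad|\alpha|\le A,\qquad\int|x|^\beta\,\Pi(dx)\le A .
\]
Indeed, the functions $k_x$ with $\delta\le|x|\le1/\delta$ form a relatively compact subset of $L^1$, and the other $x$ contribute at most $A(\delta^{2-\beta}+2\delta^\beta)$ to the norm in \eqref{kappa}. The enlargement $\Theta^\eta$ always contains processes with Blumenthal--Getoor index $2$ and processes without moments. By Proposition \ref{prop}, the minimax risk over $\Theta^\eta$ does not even tend to zero under the designs of Section \ref{stand}.

\item[(iv)] The results have limitations. Theorems \ref{thm2} and \ref{thm3} distinguish zero overshoots from very small ones, so they do not cover noisy or rounded values. Their constants come from compactness and are not explicit. The estimator $\tilde\kappa_n$ is given locally by a contraction iteration, but the local maps are joined by a partition of unity. Part (b) is thus an existence result, and it makes no claim of efficiency. For $\sigma=0$ we prove uniqueness only, and stability remains open. \qed
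\end{itemize}
\end{remark}

\section{Appendix: Proofs}\label{app}

Throughout, $K$ is a constant whose value may change from line to line, and $s=\sigma^2/2$.

\subsection{Proofs of Proposition \ref{prop} and Theorem \ref{thm1}}

\textbf{Proof of Proposition \ref{prop}.} For $0<h\le1$, let $X^h$ have drift $\alpha$, variance $\sigma^2-v$ and L\'evy measure $\Pi+\frac v{2h^2}(\delta_h+\delta_{-h})$. Then $\|\kappa^h-\kappa\|\le2v$ by \eqref{kappa}. For $t>0$, the characteristic function of $X^h_t$ converges to that of $X_t$ as $h\to0$, and it is dominated by $e^{-t(\sigma^2-v)u^2/2}$. By Fourier inversion and Scheff\'e's lemma, the total variation distance $d_h(t)$ between the two laws tends to zero.

Couple the two samples one increment at a time. Their laws are then seen to be at distance at most $\sum_j\E_\kappa[d_h(t_j-t_{j-1})]$, where $t_0=0$, and this tends to zero. The claim follows because the events $\{|S-\sigma^2|<v/2\}$ and $\{|S-(\sigma^2-v)|<v/2\}$ are disjoint. \qed

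\medskip
\noindent\textbf{Proof of Theorem \ref{thm1}.} We use two classical facts; see Chapters VII and IV of \citet{Koo88}.
\begin{itemize}
\item[(L1)] Let $\xi$ be a finite signed measure with $\int_1^\infty x^{-2}\log|\xi|([x,\infty))\,dx=-\infty$. If $\wh\xi$ vanishes on an open interval, then $\xi=0$. This is Levinson's theorem.
\item[(L2)] If $W\ge1$ is nondecreasing and $\int_1^\infty x^{-2}\log W(x)\,dx<\infty$, there is a nonzero entire function $f$ of exponential type at most $1$ with $|f(x)|\le1/W(|x|)$ on $\R$.
\end{itemize}

Assume (b). By projecting onto lines we may take $d=1$. Set
\[
G_q(dy)=\E\int_0^\rho e^{-qt}1_{\{X_t\in dy\}}\,dt .
\]
For $q>0$, the process $e^{-qt+iuX_t}+(q+\psi(u))\int_0^te^{-qv+iuX_v}dv$ is a bounded martingale. Optional stopping gives a form of the fundamental identity of \citet{Wal44}:
\begin{equation}\label{wald}
1-\E\big[e^{-q\rho+iuX_\rho}\big]=(q+\psi(u))\,\wh G_q(u).
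\end{equation}
Both sides are analytic in $q$ for $\Re q>-\theta$, so \eqref{wald} holds there as well.

For two pairs as in (a) we obtain $(q+\psi)\wh G_q=(q+\psi')\wh G{}'_q$. Now $\wh G{}'_q(u)$ is close to $\E[\rho']>0$ when $q$ and $u$ are small. The choice $q=-\psi(u)$ therefore shows that $\psi=\psi'$ near zero. Hence $\wh G_q=\wh G{}'_q$ near zero for each $q>0$. Both measures give mass at most $Ke^{-\omega(x)}$ to $[x,\infty)$, so $G_q=G_q'$ by (L1). It follows that $(\psi-\psi')\wh G_q=0$ on $\R$. Since $q\wh G_q(u)\to\P(\rho>0)$ as $q\to\infty$, we conclude that $\psi=\psi'$.

The exit time of a nonzero L\'evy process from a bounded set has geometric tails. The last assertion of the theorem is thus covered by $\omega(x)=x$.

Now suppose that (b) fails. Apply (L2) with $W(x)=(1+x^2)e^{\omega(x)}$. Passing to the real or imaginary part, we may take $f$ real on $\R$, and $\wh f$ is supported in $[-1,1]$ by the Paley--Wiener theorem. Put $f_j=(-1)^jf(j)$. By Poisson summation,
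\[
\sum_{j\in\Z}f_je^{iuj}=\sum_{k\in\Z}\wh f(u+\pi+2\pi k).
\]
This function vanishes on $[-1,1]$, but not identically. Let $Y^\pm$ be compound Poisson processes with L\'evy measures $\eps\sum_{j\ne0}f_j^\pm\delta_j$. As $\sum_jf_j=0$, their exponents $\psi^\pm$ agree on $[-1,1]$, but not everywhere.

Let $J$ be an independent compound Poisson process of rate one whose jumps have characteristic function $(1-|u|)^+$. Put $X^\pm=Y^\pm+J$, and let $\rho$ be the first jump time of $J$. Almost surely, $\rho$ is the exit time of $X^\pm$ from $\Z$. Then
\[
\E\big[e^{-q\rho+iuX^\pm_\rho}\big]=\frac{(1-|u|)^+}{q+1+\psi^\pm(u)}
\]
does not depend on the sign. Finally, $\omega$ is subadditive, so
\[
\E\int_0^\rho e^{\omega(|X^\pm_t|)}dt\le e^{\omega(0)}\int_0^\infty\exp\Big(-t+\eps t\sum_j|f_j|e^{\omega(|j|)}\Big)dt<\infty
\]
for small $\eps$. Thus (a) fails for $d=1$, and hence for every $d$. \qed

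\subsection{Creeping and the form of the exit law}

For $x>0$, let $T_x=\inf\{t:X_t>x\}$ and $p(x)=\E[e^{-T_x};X_{T_x}=x]$. Define $p^*$ in the same way for $-X$. For any L\'evy process, either $p\equiv0$, or $p$ is continuous with $p(0+)=1$. Moreover,
\begin{equation}\label{WH}
\frac{\sigma^2}2=\int_0^\infty p(x)\,dx\int_0^\infty p^*(x)\,dx .
\end{equation}
These are standard facts; see \citet{Mil73} and Theorems III.4, III.5, VI.5 and VI.19 in \citet{Ber96}. To recall the argument, the Wiener--Hopf factorization reads $1+\psi(u)=\phi(-iu)\phi^*(iu)$. Here $\phi$ and $\phi^*$ are the Laplace exponents of the ladder height processes of $X$ killed at rate one, normalized by $\phi(0)=\phi^*(0)=1$. Dividing by $u^2$ and letting $u\to\infty$ shows that $\sigma^2/2$ is the product of their drifts. The function $p$ vanishes if the drift of $\phi$ does. Otherwise it equals this drift times the potential density, which has integral one.

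Part (i) of the next lemma is an inequality for regenerative phenomena which goes back to \citet{Dav68} and \citet{BF68}.

\begin{lemma}\label{creep}
\begin{itemize}
\item[(i)] For any L\'evy process, $p(z)>3/4$ implies $\int_0^\infty p(x)\,dx\ge z/2$.
\item[(ii)] If $\sigma>0$, then $\vartheta=\inf_{0<z\le b}\P\big(T_z<\infty,\ X_{T_z}=z,\ \inf_{t\le T_z}X_t>a\big)>0$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.} (i) The strong Markov property gives $p(x+y)\le p(x)p(y)+1-p(x)$. Add the same inequality with $x$ and $y$ exchanged. If $x+y=z$ and $p(x)=1/2$, the result is $p(z)\le3/4$. By continuity, $p>1/2$ on $(0,z]$.

(ii) We have $p(0+)=1$ by \eqref{WH}. Hence $T_z\to0$ in probability as $z\downarrow0$, and the probability in question is at least $1/2$ for all $z$ up to some $\delta>0$. Split a general $z\le b$ into $\lceil b/\delta\rceil$ equal steps. The strong Markov property gives $\vartheta\ge2^{-\lceil b/\delta\rceil}$. \qed

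\medskip
Apply (ii) to $X$ and $-X$ with $b=-a=c/2$. It shows that a step of the grid scheme which starts off the grid ends on the grid with probability bounded away from zero. The number of steps between two observations on the grid thus has geometric tails, as needed in Section \ref{endog}.

Next, let
\[
\M=\R\delta_a\oplus\R\delta_0\oplus\R\delta_b\oplus L^1(\R),\qquad
\V=\{g\in\M:\lambda*g=0\text{ outside }[a,b]\}.
\]
Note that $\W*\M\subset\M$. A measure $g\in\M$ belongs to $\V$ exactly if it is carried by $[a,b]$ and $\int e^{\pm x}g(dx)=0$. These two equations determine its atoms at $a$ and $b$ from its restriction to $(a,b)$. This defines a projection $\pi:\M\to\V$ which depends only on the restriction to $(a,b)$ and is bounded in both norms.

We will use Wiener's lemma: an element of $\W$ with a nonzero atom and a nowhere vanishing Fourier transform is invertible in $\W$. From now on, $G_q$ refers to $\rho=\tau$, and
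\[
\kappa_q=\kappa+q\lambda,\qquad P_q=\delta_0-\mu_q(\{a\})\delta_a-\mu_q(\{b\})\delta_b .
\]

\begin{lemma}\label{struct}
Let $\sigma>0$.
\begin{itemize}
\item[(i)] We have $\mu_q\in\M$, with positive atoms at $a$ and $b$. The measure $\kappa_q$ is invertible in $\W$, and there is $\gamma_q\in\V$ with
\begin{equation}\label{key}
G_q=\lambda*\gamma_q,\qquad\kappa_q*\gamma_q=\delta_0-\mu_q,\qquad\gamma_q-s^{-1}P_q\in L^1 .
\end{equation}
\item[(ii)] There are $m_0\in\N$, numbers $w_q$ and measures $\beta_q\in\W$ such that
\[
\sum_{q\le m_0}w_qP_q=\delta_0,\qquad\sum_{q\le m_0}\beta_q*\gamma_q=\delta_0 .
\]
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.} (i) From \eqref{wald} and $\Re\psi(u)\ge su^2$ we get
\begin{equation}\label{decay}
|\wh G_q(u)|\le\frac2{q+su^2}.
\end{equation}
So $G_q$ has a continuous density, which vanishes outside $(a,b)$. The measure $\mu_q$ does not charge $(a,b)$. By the compensation formula, it equals $G_q*\Pi$ outside $[a,b]$, so it is absolutely continuous there. Its two atoms are positive by Lemma \ref{creep}(ii).

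Wiener's lemma applies to $\kappa_q$, and $\kappa_q^{-1}-s^{-1}\delta_0\in L^1$. Put $\gamma_q=\kappa_q^{-1}*(\delta_0-\mu_q)$. Then $\wh\gamma_q(u)=(1+u^2)\wh G_q(u)$ by \eqref{wald}, and \eqref{key} follows.

(ii) The points $(\mu_q(\{a\}),\mu_q(\{b\}))\in\R^2$ tend to the origin as $q\to\infty$. Their affine hull is closed, so it contains the origin. This yields finitely many weights $w_q$ with $\sum w_qP_q=\delta_0$.

By \eqref{key}, $\zeta=\sum w_q\gamma_q$ lies in $s^{-1}\delta_0+L^1$. Hence $\wh\zeta$ has no zeros outside some compact set. Since $q\wh G_q\to1$ locally uniformly, $\wh G_{m_0}$ has no zeros in this set if $m_0$ is large. By Wiener's lemma, the element of $\W$ with Fourier transform $|\wh\zeta|^2+|\wh G_{m_0}|^2$ is invertible. So $\delta_0$ lies in the ideal of $\W$ generated by $\zeta$ and $G_{m_0}=\lambda*\gamma_{m_0}$, which gives the $\beta_q$. \qed

\medskip
Two elementary observations will be used repeatedly. First, if $\xi$ is carried by $[a,b]$, then
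\begin{equation}\label{shift}
\begin{split}
(P_q*\xi)|_{(b,\infty)}&=-\mu_q(\{b\})\,\delta_b*(\xi|_{(0,b]}),\\
(P_q*\xi)|_{(-\infty,a)}&=-\mu_q(\{a\})\,\delta_a*(\xi|_{[a,0)}).
\end{split}
\end{equation}
Second, for $f\in L^1$ and $\eps>0$ there is $K$ such that all finite signed measures $g$ satisfy
\begin{equation}\label{ehr}
\|f*g\|\le\eps\|g\|+K\|\lambda*g\| .
\end{equation}
To see this, choose $f_0\in C_c^\infty$ with $\|f-f_0\|\le\eps$ and write $f_0*g=(f_0-f_0'')*\lambda*g$.

We also need the sesquilinear form
\[
\mathcal E_q(f,g)=\frac1{2\pi}\int(q+\psi(u))\wh f(u)\overline{\wh g(u)}\,du
\]
on the complex Sobolev space $H_0^1(a,b)$. It is bounded for each $q\in\mathbb C$. If $\sigma>0$, Poincar\'e's inequality gives a $\theta>0$ with
\begin{equation}\label{coerc}
\Re\mathcal E_q(f,f)\ge\frac s2\int|f'(x)|^2dx\qquad\text{whenever }\Re q>-\theta .
\end{equation}

\subsection{Proof of Theorem \ref{thm2}(a)}

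Suppose first that $\|\kappa^k-\kappa\|\to0$. Then $\kappa^k\in\LL_+$ for large $k$, and $\gamma_q^k=(\kappa_q^k)^{-1}*(\delta_0-\mu_q^k)$ is bounded. Put $g^k=\gamma_q^k-\gamma_q$ and $H^k=\lambda*g^k$. By \eqref{key},
\[
\kappa_q*g^k=(\kappa-\kappa^k)*\gamma_q^k+\mu_q-\mu_q^k ,
\]
so the restriction of $\kappa_q*g^k$ to $(a,b)$ tends to zero in norm. Parseval's formula gives
\[
\mathcal E_q(H^k,H^k)=\int_{(a,b)}H^k\,d(\kappa_q*g^k)\to0 .
\]
Hence $H^k\to0$ uniformly by \eqref{coerc}, and $(\kappa_q-s\delta_0)*g^k\to0$ by \eqref{ehr}. Thus $g^k|_{(a,b)}\to0$. We conclude that $g^k=\pi g^k\to0$ and therefore $\mu_q^k\to\mu_q$.

Now suppose that $\|\mu_q^k-\mu_q\|\to0$ for all $q\in\N$. We strengthen the mode of convergence in four steps.

\medskip
\emph{Step 1: $X^k\to X$ in law.} The functions $e^{-qt}$, $q\in\N$, span a dense subspace of $C_0[0,\infty)$. So the exit laws converge vaguely, and hence weakly. Along a subsequence, the measures $\P(\tau^k>t,X_t^k\in dy)\,dt$ on $[0,\infty)\times[a,b]$ converge vaguely to a measure $\Gamma$ with time marginal $\P(\tau>t)\,dt$. Put $G_q^\infty(dy)=\int e^{-qt}\,\Gamma(dt,dy)$. Then $\wh G{}_q^k(u)\to\wh G{}_q^\infty(u)$ for all $q>0$ and $u\in\R$.

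For small $u$ we have $\wh G{}_1^\infty(u)\ne0$. By \eqref{wald}, $\psi^k(u)$ then has a limit $\psi^\infty(u)$, and
\[
(q+\psi^\infty(u))\wh G{}_q^\infty(u)=(q+\psi(u))\wh G_q(u).
\]
As $\tau$ has an exponential moment, this extends to all $q$ in a complex neighbourhood of zero. The choice $q=-\psi(u)$ gives $\psi^\infty=\psi$ near zero, as in the proof of Theorem \ref{thm1}. So the entire functions $\wh G{}_q^\infty$ and $\wh G_q$ agree near zero, hence everywhere. Consequently $\wh G{}_q^k\to\wh G_q$ pointwise along the full sequence.

For each $u$ there is a $q$ with $\wh G_q(u)\ne0$, and \eqref{wald} yields $\psi^k(u)\to\psi(u)$. By Corollary VII.3.6 in \citet{JS03}, $X^k\to X$ in law in the Skorokhod space.

\medskip
\emph{Step 2: $\liminf_k\sigma^k>0$.} The idea is that $X^k$ rarely has a small positive overshoot, so it must creep. The $\tau^k$ are tight and $\|\mu_1^k-\mu_1\|\to0$. We can therefore fix $0<\eps<\min(b/2,1/20)$ such that
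\begin{equation}\label{small}
\limsup_k\P\big(b<X^k_{\tau^k}<b+\eps\big)<\vartheta/40,
\end{equation}
with $\vartheta$ from Lemma \ref{creep}. For $0<\delta<\eps$, consider the sets of paths
\begin{align*}
E_1&=\Big\{x:\text{for some }t,\ b-\delta<x_t<b-\delta/2\text{ and }a<\inf_{[0,t]}x\le\sup_{[0,t]}x<b\Big\},\\
E_2&=\Big\{x:\text{for some }t<\eps,\ x_t>\delta\text{ and }\sup_{[0,t]}|x|<\eps\Big\}.
\end{align*}
Both are open in the Skorokhod topology, because $t$ can be moved slightly to the right to a continuity point. Lemma \ref{creep}(ii) with $z=b-3\delta/4$ gives $\P(X\in E_1)\ge\vartheta$. Since $X$ enters $(0,\infty)$ immediately, we can fix $\delta$ with $\P(X\in E_2)>0.95$. For large $k$, Step 1 then gives $\P(X^k\in E_1)\ge\vartheta/2$ and $\P(X^k\in E_2)\ge0.95$.

On $E_1$, the process $X^k$ enters $[b-\delta,b-\delta/2]$ before $\tau^k$, say at the point $b-z$. If its subsequent increments form a path in $E_2$, it leaves $[a,b]$ upwards within time $\eps$, with an overshoot in $[0,\eps)$. The probability that this happens with zero overshoot is at most $e^\eps p^k(z)$. By the strong Markov property,
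\[
\P\big(b<X^k_{\tau^k}<b+\eps\big)\ge\frac\vartheta2\Big(0.95-e^\eps\sup_{\delta/2\le z\le\delta}p^k(z)\Big).
\]
In view of \eqref{small}, the supremum exceeds $0.9e^{-\eps}>3/4$ for large $k$. Lemma \ref{creep}(i) gives $\int p^k\ge\delta/4$. The same argument applies to $-X^k$, and \eqref{WH} proves the claim.

\medskip
\emph{Step 3: $\|\gamma_q^k-\gamma_q\|\to0$ for $q\le m_0$.} By Step 2, Lemma \ref{struct}(i) applies to $X^k$ for large $k$. By Steps 1 and 2, \eqref{decay} and dominated convergence, the densities $G_q^k$ converge uniformly to $G_q$.

We now eliminate $\kappa$ from \eqref{key} by cross-multiplication, a device known from blind channel identification \citep{XLTK95}. For a vector $g=(g_q)_{q\le m_0}$ of measures on $[a,b]$ and $i,j\le m_0$, put
\begin{align*}
(Mg)_{ij}&=\big(\delta_0-\mu_i-(i-j)G_i\big)*g_j-(\delta_0-\mu_j)*g_i,\\
(M_0g)_{ij}&=P_i*g_j-P_j*g_i .
\end{align*}
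Norms of vectors are maxima over their components. Taking Fourier transforms and using \eqref{wald}, we find $M\gamma=0$. The corresponding operators for $X^k$ satisfy $M^k\gamma^k=0$, and $M^k\to M$ in operator norm.

Let $\xi=\sum w_ig_i$. Lemma \ref{struct}(ii) gives $g_j-P_j*\xi=\sum_iw_i(M_0g)_{ij}$. Restrict this identity to the complement of $[a,b]$ and use \eqref{shift}. We obtain $\|\xi-\xi(\{0\})\delta_0\|\le K\|M_0g\|$, and hence
\[
\|g_j-\xi(\{0\})P_j\|\le K\|M_0g\| .
\]
Since $\lambda*P_j\ne0$, convolving with $\lambda$ shows that $|\xi(\{0\})|\le K(\|M_0g\|+\|\lambda*g\|)$. Therefore
\[
\|g\|\le K\big(\|M_0g\|+\|\lambda*g\|\big).
\]
The operator $M-M_0$ consists of convolutions with integrable functions. By \eqref{ehr}, the last inequality also holds for $M$ with a larger $K$, and then for $M^k$ when $k$ is large. Applied to $g=\gamma^k-\gamma$, it gives
\[
\|\gamma^k-\gamma\|\le K\Big(\|(M-M^k)\gamma\|+\max_{q\le m_0}\|G_q^k-G_q\|\Big)\to0 .
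\]

\emph{Step 4: Conclusion.} By \eqref{key} and Lemma \ref{struct}(ii),
\[
\kappa^k*\sum_{q\le m_0}\beta_q*\gamma_q^k=\sum_{q\le m_0}\beta_q*(\delta_0-\mu_q^k-qG_q^k)\to\kappa .
\]
The second factor on the left tends to $\delta_0$ in norm by Step 3, and so does its convolution inverse. Hence $\|\kappa^k-\kappa\|\to0$. \qed

\subsection{The local inverse and the proof of Theorem \ref{thm2}(b)}

Fix $\kappa\in\LL_+$. We regard $\kappa_q*\gamma_q=\delta_0-\mu_q$, $q\le m$, as a quadratic system in the unknowns $\kappa,\gamma_1,\dots,\gamma_m$. Its linearization is
\[
D_m:\W\times\V^m\to\M^m,\qquad D_m(h,g)=(h*\gamma_q+\kappa_q*g_q)_{q\le m}.
\]
We call a linear map \emph{tame} if it is bounded both for $\|\cdot\|$ and for $\|\cdot\|_\I$. Convolutions with finite measures and restrictions to intervals are tame. The main part of the local analysis is the following lemma.

\begin{lemma}\label{lin}
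For all large $m$, the map $D_m$ has a tame left inverse $T$.
\end{lemma}

\noindent\textbf{Proof.} Call a map \emph{negligible} if it is a limit, in both operator norms, of tame maps of finite rank. Composition with tame maps preserves this property.

For $f\in L^1$, the map $g\mapsto f*g$ is negligible on measures carried by $[a,b]$. Indeed, by \eqref{norms} it suffices to consider $f\in C_c^\infty$. Then $F(x)=f(\cdot-x)$ is a $C^1$ map from $[a,b]$ into $L^1$, and $f*g=\int F\,dg$. Let $F_N$ be its piecewise linear interpolation on $N$ equal subintervals. The map $g\mapsto\int F_N\,dg$ is tame of finite rank, and integration by parts gives
\[
\Big\|\int(F-F_N)\,dg\Big\|\le(b-a)\sup_x\|F'(x)-F_N'(x)\|\,\|g\|_\I .
\]
The supremum tends to zero as $N\to\infty$.

\medskip
\emph{Step 1: Inversion up to finite rank.} Let $m\ge m_0$ and $y=D_m(h,g)$. We write $\equiv$ for equality up to a negligible map of $(h,g)$. Split $h=h_{\rm in}+h_{\rm out}$, where $h_{\rm in}=h|_{[a,b]}$. By Lemma \ref{struct}(ii),
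\[
\sum_{q\le m_0}\beta_q*y_q=h+\sum_{q\le m_0}\beta_q*\kappa_q*g_q .
\]
As $\beta_q*\kappa_q\in\W$, each term of the last sum is $\equiv$ a multiple of $g_q$, which is carried by $[a,b]$. Hence
\[
h_{\rm out}\equiv\Big(\sum_{q\le m_0}\beta_q*y_q\Big)\Big|_{[a,b]^c}.
\]
Next, \eqref{key} gives
\[
y_1-h_{\rm out}*\gamma_1\equiv s^{-1}P_1*h_{\rm in}+sg_1 .
\]
Restrict this to $(b,\infty)$ and to $(-\infty,a)$. By \eqref{shift}, both $h|_{(0,b]}$ and $h|_{[a,0)}$ are $\equiv$ tame $L^1$-valued functions of $y$. The atom of $h$ at zero is a map of rank one. Finally, $g_q\equiv s^{-1}\pi(y_q-h*\gamma_q)$.

We have thus found a tame $T_0$ for which $T_0D_m-\mathrm{Id}$ is negligible. Write $T_0D_m=\mathrm{Id}+C+R_0$, where $R_0$ has finite rank and $C$ has both operator norms at most $1/2$. Then $T_1=(\mathrm{Id}+C)^{-1}T_0$ is tame, and
\begin{equation}\label{param}
T_1D_m=\mathrm{Id}+R\qquad\text{with $R$ of finite rank.}
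\end{equation}

\emph{Step 2: Injectivity.} By \eqref{param}, the kernel of $D_m$ has finite dimension. Let $N_m\subset\W$ be the set of first components of its elements. Since $\kappa_q$ is invertible, $D_m$ is injective if $N_m=\{0\}$. The $N_m$ are finite-dimensional and decrease, so it suffices to show that their intersection is trivial.

Let $h$ lie in the intersection, and put $\chi(u)=(1+u^2)\wh h(u)$. For every $q\in\N$ there is $g_q\in\V$ such that $H_q=\lambda*g_q\in H_0^1(a,b)$ satisfies
\begin{equation}\label{ker}
\chi(u)\wh G_q(u)+(q+\psi(u))\wh H_q(u)=0,\qquad u\in\R .
\end{equation}
By \eqref{coerc} and the Lax--Milgram lemma, the equations
\[
\mathcal E_q(G_q,f)=\overline{f(0)},\qquad
\mathcal E_q(H_q,f)=-\frac1{2\pi}\int\chi\,\wh G_q\,\overline{\wh f}\,du\qquad\text{for all }f\in H_0^1(a,b)
\]
define bounded analytic $H_0^1$-valued functions of $q$ on $\{\Re q>-\theta\}$. The first agrees with the earlier $G_q$ for $q>0$ by \eqref{wald}. The second agrees with the earlier $H_q$ for $q\in\N$ by \eqref{ker}.

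For fixed $u$, the left-hand side of \eqref{ker} divided by $q+2\theta$ is therefore bounded and analytic on this half-plane, and it vanishes on $\N$. These zeros violate the Blaschke condition, so \eqref{ker} holds on the whole half-plane. Since $\wh G_0(0)=\E[\tau]>0$, the choice $q=-\psi(u)$ gives $\chi=0$ near zero. The entire function $\wh H_1$ then vanishes near zero, hence everywhere. Thus $\chi\wh G_1=0$. The zeros of $\wh G_1$ are isolated, so $h=0$.

\medskip
\emph{Step 3: The left inverse.} Take $m$ so large that $D_m$ is injective. The range of $R$ has finite dimension. By the Hahn--Banach theorem for $\|\cdot\|_\I$, there is a tame map $S$ of finite rank with $SD_mR=R$. Then $T=T_1+S(\mathrm{Id}-D_mT_1)$ is tame, and $TD_m=\mathrm{Id}+R-SD_mR=\mathrm{Id}$. \qed

\medskip
Let $Z$ be the separable Banach space of sequences $z=(z_q)_{q\in\N}$ in $\M$ with finite norm $\sum_q2^{-q}\|z_q\|$. It contains $\mu=(\mu_q)_{q\in\N}$. We write $\|z\|_m=\max_{q\le m}\|z_q\|$ and $\|z\|_{\I,m}=\max_{q\le m}\|z_q\|_\I$, and we let maps on $\M^m$ act on the first $m$ coordinates of $z$.

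\begin{lemma}\label{loc}
For each $\kappa\in\LL_+$ there are $m$, $K$, an open ball $U\subset Z$ centred at $\mu$, and a map $\Psi:U\to\W$ with the following properties.
\begin{itemize}
\item[(i)] If $\kappa'\in\LL_+$ and $\mu'\in U$, then $\Psi(\mu')=\kappa'$.
\item[(ii)] For $z,z'\in U$ we have $\|\Psi(z')-\Psi(z)\|\le K\|z'-z\|_m$ and $\|\Psi(z')-\Psi(z)\|_\I\le K\|z'-z\|_{\I,m}$.
\item[(iii)] For each $z\in U$ there is a tame map $L_z:\M^m\to\W$ such that, for all $z'\in U$,
\[
\|\Psi(z')-\Psi(z)-L_z(z'-z)\|_\I\le K\|z'-z\|_m\|z'-z\|_{\I,m}.
\]
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.} Take $m$ and $T$ from Lemma \ref{lin}. Let $B$ be the symmetric bilinear map on $\W\times\V^m$ with $B(x,x)=(h*g_q)_{q\le m}$ for $x=(h,g)$. By \eqref{norms}, there is $K_0$ such that
\[
\|TB(x,x')\|\le K_0\|x\|\|x'\|,\qquad\|TB(x,x')\|_\I\le K_0\|x\|\|x'\|_\I .
\]
Put $r=1/(4K_0)$, and choose $U$ so small that $\|T(\mu-z)\|\le r/2$ on $U$. By the contraction principle, the equation
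\begin{equation}\label{fix}
x=T(\mu-z)-TB(x,x)
\end{equation}
has a unique solution $x(z)=(h(z),g(z))$ with $\|x(z)\|\le r$. Set $\Psi(z)=\kappa+h(z)$.

For $\kappa'\in\LL_+$, the vector $x'=(\kappa'-\kappa,(\gamma_q'-\gamma_q)_{q\le m})$ satisfies $D_mx'+B(x',x')=(\mu_q-\mu_q')_{q\le m}$ by \eqref{key}. So it solves \eqref{fix} with $z=\mu'$. Theorem \ref{thm2}(a) and the formula $\gamma_q'=(\kappa_q')^{-1}*(\delta_0-\mu_q')$ show that $\|x'\|\to0$ as $\mu'\to\mu$ in $Z$. After shrinking $U$ we thus have $x'=x(\mu')$, which is (i).

The difference $y=x(z')-x(z)$ satisfies
\[
y+TB\big(x(z)+x(z'),y\big)=T(z-z').
\]
In either norm, the second term is at most half as large as $y$. This gives (ii). The same identity can be written as
\[
\big(\mathrm{Id}+2TB(x(z),\cdot)\big)y=T(z-z')-TB(y,y).
\]
The operator on the left has an inverse with both operator norms at most $2$, and (iii) follows. \qed

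\medskip
\noindent\textbf{Proof of Theorem \ref{thm2}(b).} For small $\eta$ we have $\Theta^\eta\subset\LL_+$. The closure of $\Theta$ lies in $\LL_+$ by L\'evy's continuity theorem. Suppose that, for every large $k$, one of the two inequalities fails for some pair when $m=K=1/\eta=k$. Along a subsequence, these pairs converge to a pair $(\kappa',\kappa'')$ in the closure of $\Theta$. The left-hand sides stay bounded, so part (a) gives $\mu_q'=\mu_q''$ for all $q$, and then $\kappa'=\kappa''$.

By part (a) again, the sequences of exit measures of both members of the $k$-th pair eventually lie in the ball $U$ belonging to $\kappa'$. This contradicts Lemma \ref{loc}(i) and (ii). \qed

\subsection{Proof of Theorem \ref{thm3}}

For each $q$, the functions $(t,x)\mapsto e^{-qt}1_I(x)$, $I\in\I$, form a VC-subgraph class with envelope one and an index which does not depend on $q$. By Theorems 2.4.3, 2.5.2, 2.6.7 and 2.14.1 in \citet{VW96}, we have $\|\mu_{q,n}-\mu_q\|_\I\to0$ almost surely and
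\begin{equation}\label{emp}
\E\|\mu_{q,n}-\mu_q\|_\I\le Kn^{-1/2}
\end{equation}
with a universal $K$. Moreover, $\sqrt n(\mu_{q,n}-\mu_q)_{q\le m}$ converges in law in $\ell^\infty(\I)^m$ to a tight centred Gaussian limit.

\medskip
\noindent\textbf{Proof of (a).} The criterion defining $\bar\kappa_n$ is continuous by Theorem \ref{thm2}(a). So $\bar\kappa_n$ can be chosen measurably from a countable dense subset of $\Theta^\eta$. Its exit measures $\bar\mu_q$ satisfy
\[
\sum_q2^{-q}\|\bar\mu_q-\mu_q\|_\I\le2\sum_q2^{-q}\|\mu_{q,n}-\mu_q\|_\I+\frac1n .
\]
The upper bound follows from Theorem \ref{thm2}(b) and \eqref{emp}.

For the lower bound, add to a process in $\Theta$ an independent Poisson process of intensity $v$ or $v'=v(1+n^{-1/2})$, where $v=\eta/4$. Both parameters lie in $\Theta^\eta$, and they differ by $vn^{-1/2}(\lambda-\lambda(\cdot-1))$. Even if both components are observed continuously up to $\tau$, the Kullback--Leibler divergence for one copy is only
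\[
\E[\tau]\big(v'-v-v\log(v'/v)\big)\le\frac{v\,\E[\tau]}{2n},
\]
with the expectation taken under intensity $v$. The divergence for $n$ copies is thus bounded, and the two-point bound in Theorem 2.2 of \citet{Tsy09} applies. \qed

\medskip
\noindent\textbf{Proof of (b).} Lemma \ref{loc} requires an input which is close to $\mu$ in both norms. We obtain one from a histogram whose bins are given by order statistics; compare \citet{LN96}. The subsequent linearization is in the spirit of the treatment of decompounding in \citet{BG03}.

The exit positions above $b$, if there are any, are almost surely distinct. Cut $(b,\max_j\xi_j]$ at every $\lceil n^{1/3}\rceil$-th of them. This gives at most $n^{2/3}+1$ bins, open on the left and closed on the right. Proceed symmetrically below $a$. Let $\tilde\mu_{q,n}\in\M$ be obtained from $\mu_{q,n}$ by spreading the mass of each bin uniformly over that bin, while keeping the atoms at $a$ and $b$. An interval splits at most two bins, so
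\begin{equation}\label{close}
\|\tilde\mu_{q,n}-\mu_{q,n}\|_\I\le2\lceil n^{1/3}\rceil/n=o(n^{-1/2}).
\end{equation}

We claim that $\|\tilde\mu_{q,n}-\mu_q\|\to0$ in probability. The atoms converge, so by symmetry it suffices to consider $(b,\infty)$. Divide this half-line into $N=\lceil n^{5/6}\rceil$ deterministic intervals $C$ of $\mu_q$-mass at most $1/N$, and put
\[
R_n=\sum_C|\mu_{q,n}(C)-\mu_q(C)| .
\]
The variance of $\mu_{q,n}(C)$ is at most $\mu_q(C)/n$, so $\E[R_n]\le\sqrt{N/n}\to0$. At most $n^{2/3}+1$ of the intervals $C$ contain an end point of a bin. Summing over the bins $A$, we obtain
\[
\sum_A|\mu_{q,n}(A)-\mu_q(A)|\le R_n+\frac{2(n^{2/3}+1)}{N}\to0\qquad\text{in probability.}
\]

It remains to compare the density $f$ of $\mu_q$ on $(b,\infty)$ with its bin averages $f_n$, where $f_n=0$ beyond the last bin. Almost surely, the $\mu_q$-masses of the bins and of the region beyond them tend to zero uniformly. A Lebesgue point $x$ with $f(x)>0$ has positive mass in each one-sided neighbourhood. So it eventually lies in a bin, and this bin shrinks to $x$. Hence $f_n(x)\to f(x)$. As $\int f_n\le\int f$, dominated convergence gives
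\[
\|f_n-f\|\le2\int(f-f_n)^+\to0 .
\]
This proves the claim, and thus $\tilde\mu_n=(\tilde\mu_{q,n})_{q\in\N}\to\mu$ in $Z$ in probability.

Next we join the local inverses. For a ball $U$, let $tU$ be the concentric ball with $t$ times its radius. Since $Z$ is separable, there are countably many pairs $(U_j,\Psi_j)$ from Lemma \ref{loc} such that $O=\bigcup_j\frac12U_j$ contains $\mu$ for every $\kappa\in\LL_+$. Choose continuous functions $\chi_j:Z\to[0,1]$ which equal one on $\frac12U_j$ and vanish outside $\frac34U_j$. Put $\varphi_j=\chi_j\prod_{i<j}(1-\chi_i)$. Near any point of $O$, only finitely many $\varphi_j$ are nonzero, and they add up to one. Define
\[
\tilde\kappa_n=\sum_j\varphi_j(\tilde\mu_n)\Psi_j(\tilde\mu_n)\quad\text{if }\tilde\mu_n\in O,\qquad\tilde\kappa_n=0\quad\text{otherwise.}
\]
This construction does not involve the true parameter.

Now fix the true $\kappa\in\LL_+$. With probability tending to one, only finitely many fixed indices $j$ contribute. Each of them satisfies $\mu\in U_j$ and hence $\Psi_j(\mu)=\kappa$. Therefore
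\[
\tilde\kappa_n-\kappa=\sum_j\varphi_j(\tilde\mu_n)\big(\Psi_j(\tilde\mu_n)-\Psi_j(\mu)\big),
\]
and Lemma \ref{loc}(ii) gives $\|\tilde\kappa_n-\kappa\|\to0$ in probability.

Let $L_{j,\mu}$ be the map from Lemma \ref{loc}(iii) for $\Psi_j$ at $z=\mu$. Then $L=\sum_j\varphi_j(\mu)L_{j,\mu}$ is a tame map on some $\M^m$. We have $\|\tilde\mu_n-\mu\|_m=o_\P(1)$, and $\|\tilde\mu_n-\mu\|_{\I,m}=O_\P(n^{-1/2})$ by \eqref{emp} and \eqref{close}. Lemma \ref{loc}(iii) and the continuity of the $\varphi_j$ yield
\[
\big\|\sqrt n(\tilde\kappa_n-\kappa)-L\big(\sqrt n(\tilde\mu_n-\mu)\big)\big\|_\I=o_\P(1).
\]
By \eqref{close}, $\sqrt n(\tilde\mu_{q,n}-\mu_q)_{q\le m}$ has the same Gaussian limit as the empirical process. This limit takes values in the closure of $\M^m$ in $\ell^\infty(\I)^m$, to which $L$ extends as a continuous linear map. The continuous mapping theorem completes the proof. \qed

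\end{document}
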